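\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\wh}{\widehat}
\newcommand{\CV}{\widetilde{CV}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Sequential Cross-Validation Selects an Optimal Bandwidth for Every Mean Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of the bandwidth of a one-sided kernel predictor by sequential cross-validation. For i.i.d.\ errors with finite variance and an arbitrary sequence of means, the criterion estimates the cumulated risk with a relative error that tends to zero almost surely, uniformly over all bandwidths. Behind this law of large numbers is a maximal inequality over all times and bandwidths, whose order is exact. It yields an oracle inequality with leading constant one that holds simultaneously at all times, with a remainder of square-root order up to logarithms. No constant depends on the mean. We give extensions to martingale difference errors and to general processes with bounded conditional variances, and illustrate the results for a Lipschitz trend.
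\end{abstract}

\section{Introduction}

Weighted averages of the recent past are a standard tool for predicting and monitoring a stream of measurements. Their quality depends mainly on the bandwidth. Sequential cross-validation picks, at each time, the bandwidth whose one-step predictions have been best so far. We show that this rule finds a bandwidth of asymptotically minimal cumulated loss, whatever the mean of the observations does.

Suppose that we observe, one after another,
\begin{equation}\label{model}
 Y_i=\mu_i+\epsilon_i,\qquad i=1,2,\dots,
\end{equation}
with centered errors $\epsilon_i$. \citet{St10} considers a horizon $T$, means $\mu_i=m(i/T)$ for a Lipschitz function $m$ of constant sign, and i.i.d.\ errors with four moments. His main theorems state that the sum of squared prediction errors, centered and divided by $T$, converges in probability, uniformly over bandwidths $h\in[T/\Xi,T]$ and over $o(T)$ time points, and that its minimizer is consistent. For mixing and near epoch dependent errors the number of time points is fixed. \citet{St12} adds functional central limit theorems, again for bandwidths proportional to $T$. An approximation error $o_P(T)$ cannot distinguish between bandwidths whose cumulated loss is $o(T)$, and these are the good ones. The smallest loss is of order $T^{1/3}$ for a Lipschitz trend and of order $\log T$ for a process that is in control.

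Judging a method by its past forecasts is the prequential principle of \citet{Da84}. For smooth regression functions, \citet{HY98} introduced one-sided cross-validation, and \citet{GPW99} related the least squares choice of the exponential smoothing parameter to cross-validation. \citet{GKP13} analyze the same selection rule in a number of models of structural change, allowing for serial dependence and exponential weights. For i.i.d.\ data, rolling validation selects consistently among finitely many sequences of estimators under stability and separation conditions; see \citet{ZL23} and \citet{Le25}. One may also aggregate a grid of memory lengths instead of selecting one, as \citet{WGY26} do for bounded data with an overhead of order $\sqrt T$. Our notion of optimality comes from the theory for a fixed sample size, developed by \citet{Sto84}, \citet{HM85} and \citet{Li87}, among others. Oracle inequalities for arbitrary mean vectors with a square-root remainder go back to the work of \citet{Kn94} on Mallows' criterion for ordered symmetric smoothers. The predictors considered here are neither symmetric nor ordered.

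The present paper removes all conditions on the mean, all restrictions on the bandwidths and time points, the horizon, and two of the four moments. It also replaces the absolute error $o_P(T)$ by a relative error with a rate. If $L_n(h)$ is the loss cumulated up to time $n$ and $L_n^*$ is its minimum over $h$, the selected bandwidth $\wh h_n$ satisfies, with probability at least $1-\delta$,
\[
 L_n(\wh h_n)\le L_n^*+c\sqrt{1+L_n^*}\,\log^2(e+L_n^*)\qquad\text{for all }n\ge2,
\]
where $c$ does not depend on $\{\mu_i\}$. We know of no earlier result of this kind for sequential cross-validation. What takes the place of smoothness is a deterministic inequality, Lemma~\ref{L1}: the bias of a one-sided smoother at a single bandwidth controls the oscillation of the mean at all smaller scales.

Section~\ref{S2} states the assumptions and Section~\ref{S3} defines the criterion. The main results are in Section~\ref{S4}. Section~\ref{S5} treats dependent data, and Section~\ref{S6} works out the case of a Lipschitz trend. Proofs are collected in the appendix.

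\section{Assumptions and Sequential Predictors}\label{S2}

The sequence $\mu=\{\mu_i\}$ is an arbitrary sequence of real numbers. Except in Section~\ref{S5}, we assume that
\begin{equation}\label{AE}
 \{\epsilon_i\}\text{ are i.i.d.}(F),\qquad E\epsilon_1=0,\qquad 0<\sigma^2=E\epsilon_1^2<\infty .
\end{equation}
The kernel $K$ satisfies
\begin{equation}\label{AK}
 K\text{ is Lipschitz on }[0,\infty),\qquad K>0\text{ on }[0,1),\qquad K=0\text{ on }[1,\infty).
\end{equation}
This is the class of \citet{St10} with the added requirement $K(0)>0$, which we discuss in Remark~\ref{RK}. For $i\ge2$ and $h\in[2,\infty]$ the prediction of $Y_i$ is
\[
 \wh m_{h,-i}=\sum_{j=1}^{i-1}w_{ij}(h)Y_j,\qquad w_{ij}(h)=\frac{K([i-j]/h)}{N_i(h)},\qquad N_i(h)=\sum_{l=1}^{i-1}K(l/h).
\]
It is continuous in $h$, and runs from the last observation ($h=2$) to the mean of the whole past ($h=\infty$). Its cumulated loss and risk are
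\[
 L_n(h)=\sum_{i=2}^n(\wh m_{h,-i}-\mu_i)^2,\qquad R_n(h)=EL_n(h)=B_n(h)+\sigma^2V_n(h),
\]
where
\[
 b_i(h)=\sum_{j<i}w_{ij}(h)\mu_j-\mu_i,\qquad B_n(h)=\sum_{i=2}^nb_i(h)^2,\qquad V_n(h)=\sum_{i=2}^n\sum_{j<i}w_{ij}(h)^2 .
\]
At most $\min(i-1,h)$ of the weights $w_{ij}(h)$ are nonzero. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{Vlow}
 V_n(h)\ge\max\{1,\ \log n,\ n/(2h)\}.
\end{equation}

\section{Sequential Cross-Validation at All Times}\label{S3}

We work with the criterion of \citet{St10}, without the factor $1/T$,
\[
 CV_n(h)=\sum_{i=2}^n(Y_i-\wh m_{h,-i})^2 .
\]
It has the same minimizers as
\[
 \CV_n(h)=CV_n(h)-\sum_{i=2}^n\epsilon_i^2,
\]
whose expectation is $R_n(h)$. For each $n\ge2$ let $\calH_n\subset[2,\infty]$ be a nonempty closed set of candidates, for instance a grid, an interval $[T/\Xi,T]$, or all of $[2,\infty]$. The cross-validated bandwidth $\wh h_n$ is any measurable minimizer of $CV_n$ over $\calH_n$. We compare it with the oracle values
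\[
 L_n^*=\min_{h\in\calH_n}L_n(h),\qquad R_n^*=\min_{h\in\calH_n}R_n(h).
\]
It is convenient to group times and bandwidths by their risk, and we put
\[
 \calA_r=\{(n,h):n\ge2,\ h\in[2,\infty],\ R_n(h)\le\sigma^2r\},\qquad r\ge2 .
\]
A supremum over the empty set is $0$.

\section{Results for I.I.D. Errors}\label{S4}

\subsection{Uniform convergence}

Our first theorem bounds the error of the criterion on $\calA_r$. This set may contain times that are exponentially large in $r$.

\begin{theorem}\label{T1}
Assume \eqref{AE} and \eqref{AK}.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $K$, such that for all $\mu$ and $r\ge2$,
\[
 E\sup_{(n,h)\in\calA_r}|\CV_n(h)-L_n(h)|\le C\sigma^2\sqrt{r\log r}.
\]
\item[(ii)] If $E\epsilon_1^4<\infty$, the same holds with $R_n(h)$ in place of $L_n(h)$, with $C$ depending also on $E\epsilon_1^4/\sigma^4$.
\item[(iii)] The order in (i) is exact. For normal errors and constant $\mu$, the left-hand side is at least $c\sigma^2\sqrt{r\log r}$ for some $c>0$ and all large $r$.
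\end{itemize}
\end{theorem}

For bounded means $R_n(h)=O(n)$. With four moments, part (ii) therefore gives
\[
 E\max_{n\le T}\sup_{h\ge2}T^{-1}|\CV_n(h)-R_n(h)|=O\big(\sqrt{(\log T)/T}\big),
\]
so that no grid of time points is needed. The next result measures the error relative to the risk and requires only two moments.

\begin{theorem}\label{T2}
Assume \eqref{AE} and \eqref{AK}. For every $\eta>0$,
\[
 \lim_{n_0\to\infty}\ \sup_\mu\ P\left(\sup_{n\ge n_0}\ \sup_{h\in[2,\infty]}\left\{\left|\frac{\CV_n(h)}{R_n(h)}-1\right|+\left|\frac{L_n(h)}{R_n(h)}-1\right|\right\}>\eta\right)=0 .
\]
In particular, for every $\mu$ both ratios tend to $1$ almost surely, uniformly in $h$.
\end{theorem}

Being uniform in $\mu$, the theorem also applies to arrays such as $\mu_i=m(i/T)$ and to local alternatives. There it gives convergence in probability, uniformly in $s_0T\le n\le T$, for any $s_0>0$.

\begin{remark}\label{RK}
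The condition $K(0)>0$ cannot simply be dropped. If $K(x)=e^{-1/x}$ near $0$, then $\wh m_{h,-i}\to Y_1$ as $h\to\infty$. For constant $\mu$ and every $n$, the ratio $L_n(h)/R_n(h)$ then tends to $\epsilon_1^2/\sigma^2$. For bandwidths proportional to the horizon, such kernels are covered by Theorem~\ref{T6}.
\end{remark}

\subsection{Optimality of the cross-validated bandwidth}

We can now state the main result. It does not require the risk to have a unique or well-separated minimum. Put
\[
 \phi(x)=\sqrt{1+x}\,\log^2(e+x),\qquad x\ge0.
\]

\begin{theorem}\label{T3}
Assume \eqref{AE} and \eqref{AK}.
\begin{itemize}
\item[(i)] For every $\mu$ and all candidate sets, $L_n(\wh h_n)/L_n^*\to1$ and $R_n(\wh h_n)/R_n^*\to1$ almost surely.
\item[(ii)] For every $\delta>0$ there is $c=c(\delta,K,F)$ such that, for every $\mu$ and all candidate sets,
\[
 P\big(L_n(\wh h_n)\le L_n^*+c\,\phi(L_n^*)\ \text{ for all }n\ge2\big)\ge1-\delta .
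\]
\item[(iii)] If $E\epsilon_1^4<\infty$, then (ii) also holds with $R$ in place of $L$.
\end{itemize}
\end{theorem}

Since (ii) holds for all $n$ at once, it may be applied at any random time, such as the signal time of a detector. Part (i) includes the in-control case: for constant $\mu$ and $\calH_n=[2,\infty]$ it gives $L_n(\wh h_n)\sim\sigma^2\log n$ almost surely.

\begin{remark}
No selector can improve on the square root in (iii). Take standard normal errors, $\calH_n=\{2,\infty\}$ and $\mu_i=\theta i/n$. Then $R_n(\infty)-R_n(2)=a_n\theta^2-a_n'$ with $a_n\sim n/12$ and $a_n'\sim n$. At the two points $\theta=(a_n'/a_n)^{1/2}\pm n^{-1/2}$ this difference has opposite signs and is of order $\sqrt n$. The two mean vectors are a bounded Euclidean distance apart, so no test distinguishes them consistently. Under one of them, any selector therefore has an excess risk of order $\sqrt n$ with probability bounded away from $0$. We do not claim that the power of the logarithm in $\phi$ is optimal.
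\end{remark}

\section{Extensions to Dependent Processes}\label{S5}

We first consider martingale difference errors, as in \citet{St12}. No mixing condition is needed.

\begin{theorem}\label{T4}
Assume \eqref{AK}. Let $\{\epsilon_i\}$ be a strictly stationary ergodic martingale difference sequence with variance $\sigma^2>0$ and $E|\epsilon_1|^p<\infty$ for some $p>4$. Then Theorem~\ref{T2} and Theorem~\ref{T3}(i) hold. So does Theorem~\ref{T3}(ii), with $\phi(x)$ replaced by $(1+x)^\vartheta$ for any $\vartheta\in(1/2+2/p,1)$, and with $c$ depending on $\delta,\vartheta,K$ and the law of the error process.
\end{theorem}

For correlated data the natural target of a predictor is the conditional mean. With this target an oracle inequality holds without any assumption of stationarity or weak dependence.

\begin{theorem}\label{T5}
Assume \eqref{AK}. Let $\{Y_i\}$ be integrable and adapted to a filtration $\{\calF_i\}$. Put $\mu_i=E(Y_i|\calF_{i-1})$ in \eqref{model} and in the definition of $L_n$, and suppose that $E(\epsilon_i^2|\calF_{i-1})\le\sigma^2$ for all $i$. For every $\delta>0$ there is $c=c(\delta,K,\sigma)$ such that
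\[
 P\big(L_n(\wh h_n)\le L_n^*+c\,\phi(n+L_n^*)\ \text{ for all }n\ge2\big)\ge1-\delta .
\]
\end{theorem}

Finally, we return to the setting of \citet{St10}. Let $\mu_i=m(i/T)$ and $\calH_n=[T/\Xi,T]$, and for $\xi\in[1,\Xi]$ put
\[
 m_\xi(u)=\frac{\int_0^uK(\xi(u-v))m(v)\,dv}{\int_0^uK(\xi(u-v))\,dv},\qquad \Lambda_s(\xi)=\int_0^s(m_\xi(u)-m(u))^2\,du .
\]

\begin{theorem}\label{T6}
Let $m$ be continuous on $[0,1]$, and let $K$ satisfy \eqref{AK}, except that $K(0)=0$ is allowed. Let $\{\epsilon_i\}$ be strictly stationary and ergodic, with mean $0$ and finite variance. Then, almost surely,
\[
 \sup_{s\in[0,1]}\sup_{\xi\in[1,\Xi]}|T^{-1}\CV_{\trunc{Ts}}(T/\xi)-\Lambda_s(\xi)|\to0 .
\]
If $\Lambda_s$ has a unique minimizer $\xi_s^*$ for each $s$ in a compact set $S\subset(0,1]$, then $\sup_{s\in S}|T/\wh h_{\trunc{Ts}}-\xi_s^*|\to0$ almost surely.
\end{theorem}

With the centering of \citet{St10} the limit is $\Lambda_s(\xi)-\int_0^sm^2$. This differs from the expression printed in Theorem~4.1 there. In particular, the norming changes with time and has to stay inside the outer integral.

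\section{Illustration: A Lipschitz Trend}\label{S6}

Let $\mu_i=m(i/T)$, where $m$ is Lipschitz on $[0,1]$ and not constant on $[0,s_0]$, $0<s_0<1$. Let cross-validation search all of $[2,\infty]$. With $\kappa_1=\int xK(x)\,dx/\int K$ and $\kappa_2=\int K^2/(\int K)^2$, put
\[
 \Psi_s(a)=\int_0^s\Big(\kappa_1^2a^2m'(u)^2+\frac{\sigma^2\kappa_2}{a}\Big)du,\qquad
 a(s)=\left(\frac{\sigma^2\kappa_2s}{2\kappa_1^2\int_0^sm'(u)^2du}\right)^{1/3}.
\]
Then $a(s)$ minimizes $\Psi_s$, and we write $\psi(s)=\Psi_s(a(s))$.

\begin{corollary}\label{C1}
Assume \eqref{AE} and \eqref{AK}. Then $\sup_{s\in[s_0,1]}|T^{-2/3}\wh h_{\trunc{Ts}}-a(s)|\stackrel{P}{\to}0$, and
\[
 T^{-1/3}\sum_{i=\trunc{Ts_0}+1}^T(\wh m_{\wh h_{i-1},-i}-\mu_i)^2\stackrel{P}{\to}\psi(1)-\psi(s_0).
\]
\end{corollary}

The second statement concerns the forecasts actually issued when the bandwidth is updated after every observation. Their loss, added to the oracle loss of the learning period, is asymptotically $T^{1/3}\psi(1)$, the loss of the best fixed bandwidth in hindsight. Theorem~\ref{T3} evaluates $\wh h_n$ on the period up to time $n$. Whether the issued forecasts have the corresponding property for all bounded mean sequences is a question we leave open.

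\appendix
\section{Proofs}

By scaling we take $\sigma=1$. Constants $C,c>0$ may change from line to line and depend only on $K$, unless we say otherwise. We use the following classical inequalities. For martingale differences $d_i$ and $q\ge2$, the inequalities of Doob, Burkholder and Rosenthal \citep[Chapter~2]{HH80} give
\begin{align}
 \Big\|\max_n\Big|\sum_{i\le n}d_i\Big|\Big\|_q^2&\le C_q\sum_i\|d_i\|_q^2,\label{Bu}\\
 E\max_n\Big|\sum_{i\le n}d_i\Big|^q&\le C_qE\Big(\sum_iE(d_i^2|\calF_{i-1})\Big)^{q/2}+C_q\sum_iE|d_i|^q.\label{Ro}
\end{align}
If the $d_i$ are independent, the inequality of \citet{FN71}, combined with Etemadi's maximal inequality, gives
\begin{equation}\label{FN}
 P\Big(\max_n\Big|\sum_{i\le n}d_i\Big|>x\Big)\le Cx^{-6}\sum_iEd_i^6+C\exp\Big(-cx^2\Big/\sum_iEd_i^2\Big).
\end{equation}
If they are i.i.d., then $E\sup_{n\ge0}\sum_{i\le n}(d_i-\eta)\le Ed_1^2/(2\eta)$ for $\eta>0$ \citep{Ki62}. For a real sequence $y$ put $\calM y_i=\sup_{l\ge1}l^{-1}\sum_{t=1}^l|y_{i-t}|$. The Hardy--Littlewood maximal inequality and the dual Hardy inequality \citep{HLP52} state that
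\begin{equation}\label{HL}
 \sum_i(\calM y_i)^2\le C\sum_iy_i^2,\qquad \sum_{j\ge1}\Big(\sum_{t\ge j}|y_t|/t\Big)^2\le4\sum_{t\ge1}y_t^2 .
\end{equation}

A dot denotes the operator $h\,\partial/\partial h$. The weights are locally Lipschitz in $h$, so their derivatives exist for almost all $h$. Since $K$ is bounded away from $0$ on $[0,1/2]$, we have $c(i\wedge h)\le N_i(h)\le C(i\wedge h)$. Also $|h\,\partial_hK(l/h)|\le C(l/h)\eins(l\le h)$. Therefore
\begin{equation}\label{W}
 w_{ij}(h)\le\frac{C\,\eins(i-j\le h)}{i\wedge h},\qquad |\dot w_{ij}(h)|\le\frac{C\,\eins(i-j\le h)}{h},\qquad |w_{ij}(h)-w_{ij}(\infty)|\le\frac Ch,
\end{equation}
where the last bound follows by integrating the second. Define the local oscillation
\[
 \beta_i(h)=\max_{1\le l\le h\wedge(i-1)}\frac1l\sum_{t=1}^l|\mu_i-\mu_{i-t}| .
\]
It is nondecreasing in $h$ and constant for $h\ge i-1$. As the weights sum to one, \eqref{W} gives
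\begin{equation}\label{bb}
 |b_i(h)|\le C\beta_i(h),\qquad |\dot b_i(h)|\le C\Big(1\wedge\frac ih\Big)\beta_i(h),\qquad |b_i(h)-b_i(\infty)|\le C\frac ih\beta_i(h)\quad(i\le h).
\end{equation}
The first lemma is a converse to the first of these bounds. Its proof uses the tail sums of the weights, a device known from renewal theory and from the Beveridge--Nelson decomposition \citep{PS92}.

\begin{lemma}\label{L1}
For every real sequence $\mu$, $n\ge2$ and $h\in[2,\infty]$, we have $\sum_{i=2}^n\beta_i(2h)^2\le CB_n(h)$.
\end{lemma}

\begin{proof}
Write $B=B_n(h)$ and $q=\lceil2h\rceil$.

\emph{Step 1: the initial segment.} Let $\bar\mu_i$ be the mean of $\mu_1,\dots,\mu_i$ and $Q_i=\sum_{j\le i}(\mu_j-\bar\mu_i)^2$. Then $Q_i-Q_{i-1}\le(\mu_i-\bar\mu_{i-1})^2$ and
\[
 \mu_i-\bar\mu_{i-1}=-b_i(h)+\sum_{j<i}\big(w_{ij}(h)-w_{ij}(\infty)\big)(\mu_j-\bar\mu_{i-1}).
\]
By \eqref{W}, $Q_i\le(1+Ci/h^2)Q_{i-1}+2b_i(h)^2$. Iterating gives $Q_{n\wedge q}\le CB$. If $n\le q$, put $y_j=(\mu_j-\bar\mu_n)\eins(1\le j\le n)$. Then $\beta_i(2h)\le|y_i|+\calM y_i$, and \eqref{HL} proves the lemma. So let $n>q$.

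\emph{Step 2: increments.} Put $x_j=\mu_j-\bar\mu_q$ for $j\ge1$ and $x_j=0$ for $j\le0$. Let $p_l=K(l/h)/\sum_{t\ge1}K(t/h)$ for $l\ge1$, and define
\[
 \rho_i=x_i-\sum_{l\ge1}p_lx_{i-l},\qquad D_l^2=\sum_{i\le n}(x_i-x_{i-l})^2,\qquad D=\max_{l\le2q}D_l .
\]
We have $\rho_i=-b_i(h)$ for $i>q$ and $\sum_{i\le q}\rho_i^2\le4Q_q$. Hence $\sum_{i\le n}\rho_i^2\le CB$.

Let $\pi_l=\sum_{t>l}p_t$ for $l\ge0$, $\tau=\sum_l\pi_l$, and
\[
 u_i=\tau^{-1}\sum_l\pi_lx_{i-l},\qquad v_i=\tau^{-1}\sum_l\pi_lx_{i-l}^2 .
\]
Since $\pi_0=1$ and $\pi_l-\pi_{l-1}=-p_l$,
\[
 \tau(u_i-u_{i-1})=\rho_i,\qquad \tau(v_i-v_{i-1})=x_i^2-\sum_lp_lx_{i-l}^2=2x_i\rho_i-\sum_lp_l(x_i-x_{i-l})^2 .
\]
Sum the second identity over $i\le n$ and use $\tau v_n\ge\tau u_n^2=\sum_{i\le n}\rho_i(u_i+u_{i-1})$. This gives
\begin{equation}\label{energy}
 \sum_lp_lD_l^2\le\sum_{i\le n}\rho_i(2x_i-u_i-u_{i-1})\le C\sqrt B\,D,
\end{equation}
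because $x_i-u_i$ and $x_i-u_{i-1}$ are convex combinations, with coefficients free of $i$, of increments $x_i-x_{i-l}$ with $l\le2q$.

Put $d=\trunc{h/2}$, so that $2q\le20d$ and $p_l\ge c/d$ for $l\le d$. The triangle inequality gives $D_l\le D_t+D_{|l-t|}$. Averaging over $t=1,\dots,d$ shows that $D_l\le3d^{-1}\sum_{t\le d}D_t$ for $l\le d$. By subadditivity $D\le60d^{-1}\sum_{t\le d}D_t$. Thus $D^2\le C\sum_lp_lD_l^2$, and \eqref{energy} yields $D^2\le CB$.

\emph{Step 3: the maximal function.} Cover $\{1,\dots,n\}$ by consecutive blocks $J$ of $q$ integers, the last one ending at $n$. Let $J^*$ consist of $J$ and the $q$ preceding integers. Let $y$ equal $x$ minus its mean over $J^*$ on $J^*$, and $0$ elsewhere. For $i\in J$, $i\ge2$, we have $\beta_i(2h)\le|y_i|+\calM y_i$. By \eqref{HL}, the block contributes at most
\[
 C\sum_{j\in J^*}y_j^2=\frac C{2q}\sum_{j,j'\in J^*,\ j<j'}(x_j-x_{j'})^2 .
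\]
A pair lies in at most two of the sets $J^*$, so the total is at most $Cq^{-1}\sum_{l<2q}D_l^2\le CB$.
\end{proof}

Put $z_i(h)=\sum_{j<i}w_{ij}(h)\epsilon_j$ and $e_i=b_i+z_i=\wh m_{h,-i}-\mu_i$. Define
\[
 f^{(1)}_i=\epsilon_ib_i,\qquad f^{(2)}_i=b_iz_i,\qquad f^{(3)}_i=\epsilon_iz_i,\qquad f^{(4)}_i=\sum_{j\ne j'}w_{ij}w_{ij'}\epsilon_j\epsilon_{j'},
\]
and $U^{(\nu)}_n(h)=\sum_{i=2}^nf^{(\nu)}_i(h)$. With $\Delta_n(h)=\sum_{i=2}^n\sum_{j<i}w_{ij}(h)^2(\epsilon_j^2-1)$ we have
\begin{equation}\label{dec}
 \CV_n-L_n=-2U^{(1)}_n-2U^{(3)}_n,\qquad L_n-R_n=2U^{(2)}_n+U^{(4)}_n+\Delta_n .
\end{equation}

\begin{lemma}\label{L2}
Under \eqref{AE} and \eqref{AK}, $E\sup_{\calA_r}|U^{(\nu)}_n(h)|\le C\sqrt{r\log r}$ for $\nu=1,\dots,4$ and $r\ge2$.
\end{lemma}

\begin{proof}
We may assume that $\calA_r$ is nonempty. By \eqref{Vlow}, its elements satisfy $n\le e^r$ and $n\le2rh$. Choose $(n^*,h^*)\in\calA_r$ with $n^*$ maximal, and let $n'$ be the maximum of $n\wedge\trunc h$ over $\calA_r$. For $k\ge1$ let $n_k$ be the largest $n$ such that $(n,h)\in\calA_r$ for some $h\in[2^k,2^{k+1}]$. Then $n_k\le n^*\wedge(4r2^k)$. For $h$ in this interval and $f=f^{(\nu)}$,
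\begin{equation}\label{split}
 \sum_{i=2}^nf_i(h)=\sum_{i=2}^{n\wedge2^k}f_i(\infty)+\sum_{i=2}^n\big[f_i(2^k)-f_i(\infty)\eins(i\le2^k)\big]+\int_1^{h/2^k}\sum_{i=2}^n\dot f_i(2^ku)\frac{du}u .
\end{equation}

\emph{Step 1: the running mean.} The first sum in \eqref{split}, and the case $h=\infty$, are covered by the bound
\begin{equation}\label{spine}
 E\max_{n\le n'}U^{(\nu)}_n(\infty)^2\le Cr .
\end{equation}
To prove it, note that $\beta_i(\infty)=\beta_i(2h)$ for $i\le h$. So $B_{n'}(\infty)\le Cr$ by \eqref{bb} and Lemma~\ref{L1}. Also $V_{n'}(\infty)\le1+r$. For $\nu=1,3$ the sums are martingales, and \eqref{Bu} gives \eqref{spine}.

For $\nu=2,4$ consider sums $\sum_{i=2}^n\alpha_i\sum_{j<i}d_j$ with constants $\alpha_i\ge0$ and martingale differences $d_j$. With $A_j=\sum_{j<i\le n'}\alpha_i$, such a sum equals $\sum_{j<n}A_jd_j(1-A_n/A_j)$, where terms with $A_j=0$ are omitted. The last factor lies in $[0,1]$ and is nonincreasing in $j$. By Abel's inequality the sum is bounded in absolute value by $\max_t|\sum_{j\le t}A_jd_j|$, whose second moment is at most $C\sum_jA_j^2Ed_j^2$. For $\nu=2$ take $d_j=\epsilon_j$, let $\alpha_i$ be the positive or the negative part of $b_i(\infty)/(i-1)$, and use \eqref{HL} to get $\sum_jA_j^2\le4B_{n'}(\infty)$. For $\nu=4$ take $d_j=2\epsilon_j\sum_{t<j}\epsilon_t$ and $\alpha_i=(i-1)^{-2}$, so that $A_j^2Ed_j^2\le16/j$. This proves \eqref{spine}.

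\emph{Step 2: blocks.} It remains to show that
\begin{equation}\label{goal}
 E\sup_kX_k\le C\sqrt{r\log r},\qquad X_k=\max_{n\le n_k}\Big|\sum_{i=2}^ng_i\Big|,
\end{equation}
where $g_i=g_{ik}$ is either the bracket in \eqref{split} or $\dot f_i(2^ku)$ for a fixed $u\in[1,2]$ outside a null set. Write $H=2^k$. By \eqref{W} and \eqref{bb}, in both cases $g_i$ has the following form:
\begin{align*}
 \nu=1:&\quad g_i=\gamma_i\epsilon_i, && |\gamma_i|\le C(1\wedge i/H)\beta_i(2H),\\
 \nu=2:&\quad g_i=\textstyle\sum_j\gamma_{ij}\epsilon_j, && |\gamma_{ij}|\le C\beta_i(2H)/H,\\
 \nu=3:&\quad g_i=\epsilon_i\textstyle\sum_ja_{ij}\epsilon_j, && |a_{ij}|\le C/H,\\
 \nu=4:&\quad g_i=\textstyle\sum_{j\ne j'}a_{ij}a'_{ij'}\epsilon_j\epsilon_{j'}, && |a_{ij}|\le C/H,\quad|a'_{ij}|\le C/(i\wedge H).
\end{align*}
The coefficients are nonrandom, and $j,j'$ run over the at most $2(i\wedge H)$ positive integers in $[i-2H,i)$. For instance, for the bracket with $\nu=4$ and $i\le H$, take $a_{ij}=w_{ij}(H)-w_{ij}(\infty)$ and $a'_{ij}=w_{ij}(H)+w_{ij}(\infty)$.

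Put $g_1=0$ and cut $\{1,\dots,n_k\}$ into at most $2r+1$ consecutive blocks $J_t$ of length $2H$, the last one possibly shorter. Let $\chi_t=\sum_{i\in J_t}g_i$, and let $G_t$ be the largest absolute partial sum within $J_t$. The variable $\chi_t$ is centered and depends only on the errors in $J_{t-1}\cup J_t$. Hence the $\chi_t$ with $t$ of a given parity are independent. Since
\begin{equation}\label{blocks}
 X_k\le\max_s\Big|\sum_{t\le s,\ t\text{ odd}}\chi_t\Big|+\max_s\Big|\sum_{t\le s,\ t\text{ even}}\chi_t\Big|+\max_tG_t,
\end{equation}
we obtain from \eqref{Bu}
\begin{equation}\label{XG}
 \|X_k\|_q^2\le C_q\sum_t\|G_t\|_q^2,\qquad q\ge2 .
\end{equation}

\emph{Step 3: the linear terms.} For $\nu=1,2$ we have $EG_t^2\le C\sum_{i\in J_t}(1\wedge i/H)\beta_i(2H)^2$, where $\beta_1=0$. For $\nu=1$ this follows from \eqref{Bu}. For $\nu=2$ it follows from $\|g_i\|_2\le C\beta_i(2H)(i\wedge H)^{1/2}/H$ by the inequalities of Minkowski and Cauchy--Schwarz. Thus
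\[
 \sum_kEX_k^2\le C\sum_k\sum_{i\le n_k}(1\wedge i2^{-k})\beta_i(2^{k+1})^2 .
\]
Since $i\le n_k$ forces $2^k\ge i/(4r)$, the terms with $2^k\le h^*$ add up to at most
\[
 \sum_{i\le n^*}\beta_i(2h^*)^2\sum_{k:\,2^k\ge i/(4r)}(1\wedge i2^{-k})\le Cr\log r,
\]
by Lemma~\ref{L1}. The same lemma gives $\sum_{i\le n_k}\beta_i(2^{k+1})^2\le Cr$ for every $k$. As $h^*\ge n^*/(2r)$, the terms with $2^k>h^*$ add up to at most
\[
 Cr\sum_{k:\,2^k\ge n^*/(2r)}(1\wedge n^*2^{-k})\le Cr\log r .
\]
This proves \eqref{goal} for $\nu=1,2$.

\emph{Step 4: three bounds for the quadratic terms.} Let $\zeta_j$ and $\zeta'_j$ be centered functions of $\epsilon_j$, the functions being the same for all $j$. Define $X_k[\zeta,\zeta']$ and $G_t[\zeta,\zeta']$ as above from
\[
 g_i=\zeta_i\sum_ja_{ij}\zeta'_j\quad(\nu=3),\qquad g_i=\sum_{j\ne j'}a_{ij}a'_{ij'}\zeta_j\zeta'_{j'}\quad(\nu=4).
\]
Then \eqref{blocks} and \eqref{XG} still hold. We claim that
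\begin{gather}
 EX_k[\zeta,\zeta']^2\le C(n_k/H)\|\zeta_1\|_2^2\|\zeta'_1\|_2^2,\label{qa}\\
 EX_k[\zeta,\zeta']+EX_k[\zeta',\zeta]\le Cn_kH^{-1/2}\|\zeta_1\|_1\|\zeta'_1\|_2,\label{qb}\\
 \|G_t[\zeta,\zeta]\|_6\le C\qquad\text{if }\|\zeta_1\|_2\le1\text{ and }|\zeta_1|\le2\sqrt H.\label{qc}
\end{gather}

For \eqref{qa}, normalize the two norms to $1$. If $\nu=3$, the $g_i$ are martingale differences with $Eg_i^2\le C/H$. If $\nu=4$, then $Eg_i^2\le2\sum_ja_{ij}^2\sum_j(a'_{ij})^2\le C/H^2$. In both cases $EG_t^2\le C|J_t|/H$, and \eqref{XG} applies.

For \eqref{qb}, normalize $\|\zeta_1\|_1=\|\zeta_1'\|_2=1$. If $\nu=4$, apply the triangle inequality in the index carrying $\zeta$, and then independence. This bounds $E|g_i|$ by the $\ell_1$-norm of one coefficient vector times the $\ell_2$-norm of the other. In either order the product is at most $CH^{-1/2}$. For $\nu=3$ and $X_k[\zeta,\zeta']$ we likewise have $E|g_i|\le CH^{-1/2}$. In the remaining case,
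\[
 X_k[\zeta',\zeta]\le\sum_{j<n_k}|\zeta_j|\max_n\Big|\sum_{j<i\le n\wedge(j+2H)}a_{ij}\zeta'_i\Big|,
\]
and by independence and \eqref{Bu} each summand has mean at most $CH^{-1/2}$.

For \eqref{qc}, put $\lambda_i=1\wedge i/H$. We have $E|\zeta_1|^q\le(2\sqrt H)^{q-2}$ for $q\ge2$. For sums over at most $2(i\wedge H)$ indices and $|\alpha_j|\le1$, \eqref{Ro} therefore gives
\[
 \Big\|\sum_j\alpha_j\zeta_j\Big\|_{12}\le C\sqrt H\lambda_i^{1/12},\qquad\Big\|\sum_j\zeta_j^2\Big\|_6\le CH\lambda_i^{1/6}.
\]
If $\nu=4$, write $g_i$ as a product of two linear forms minus the diagonal terms. Then $\|g_i\|_6\le C\lambda_i^{1/6}/(i\wedge H)$, and these bounds sum to at most $C$ over a block. If $\nu=3$, put $y_i=\sum_ja_{ij}\zeta_j$, so that $\|y_i\|_6\le CH^{-1/2}$. By \eqref{Ro},
\[
 EG_t^6\le CE\Big(\sum_{i\in J_t}y_i^2\Big)^3+CH^2\sum_{i\in J_t}Ey_i^6\le C .
\]

\emph{Step 5: truncation.} Let $\nu=3,4$. By \eqref{qa}, the $k$ with $2^k>n^*$ satisfy $\sum_kEX_k^2\le C$. There are at most $2r$ other values of $k$. For each of them write $\epsilon_j=\zeta_j^{(1)}+\zeta_j^{(2)}+\zeta_j^{(3)}$, where the three parts are the centered versions of
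\[
 \epsilon_j\eins(\epsilon_j^2\le2^k),\qquad\epsilon_j\eins(2^k<\epsilon_j^2\le r2^k),\qquad\epsilon_j\eins(\epsilon_j^2>r2^k).
\]
Each part has variance at most $1$, and $X_k$ is bounded by the sum of the nine terms $X_k^{ll'}=X_k[\zeta^{(l)},\zeta^{(l')}]$. If $l$ or $l'$ equals $3$, then \eqref{qb} and a geometric sum give
\[
 \sum_kEX_k^{ll'}\le Cr\,E\Big[|\epsilon_1|\sum_k2^{k/2}\eins(2^k<\epsilon_1^2/r)\Big]\le C\sqrt r .
\]
If $l$ or $l'$ equals $2$, then \eqref{qa} gives
\[
 \sum_kE(X_k^{ll'})^2\le Cr\,E\Big[\epsilon_1^2\sum_k\eins(2^k<\epsilon_1^2\le r2^k)\Big]\le Cr\log r .
\]
Finally, \eqref{blocks}, \eqref{qc} and \eqref{FN} give $P(X_k^{11}>x)\le Crx^{-6}+Ce^{-cx^2/r}$. With $x_0=A\sqrt{r\log r}$ and a large constant $A$,
\[
 E\max_kX_k^{11}\le x_0+Cr\int_{x_0}^\infty\big(rx^{-6}+e^{-cx^2/r}\big)dx\le C\sqrt{r\log r}.
\]
This proves \eqref{goal} for $\nu=3,4$.
\end{proof}

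\begin{lemma}\label{L3}
Let $W_j=\sum_{t\le j}(\epsilon_t^2-1)$ and $Z_\eta=\sup_{j\ge0}(|W_j|-\eta j)$ for $\eta>0$. Then $|\Delta_n(h)|\le\eta V_n(h)+CZ_\eta$ for all $n$ and $h$.
\end{lemma}

\begin{proof}
The coefficient of $\epsilon_j^2-1$ in $\Delta_n(h)$ is $c_j=\sum_{l=1}^{n-j}K(l/h)^2/N_{j+l}(h)^2$. It is nonincreasing in $j$, with $c_n=0$, $\sum_jc_j=V_n(h)$, and $c_1\le C$ by \eqref{W}. Summation by parts gives $|\Delta_n(h)|\le\sum_{j<n}(c_j-c_{j+1})(\eta j+Z_\eta)=\eta V_n(h)+c_1Z_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Part (i) follows from \eqref{dec} and Lemma~\ref{L2}. For (ii) use also Lemma~\ref{L3} with $\eta=r^{-1/2}$ and Kingman's bound, which gives $EZ_\eta\le E\epsilon_1^4/\eta$.

For (iii) put $h_t=r^t$ and $\ell_t=\trunc{c_0r^{t+1}}$ for integers $1\le t\le\sqrt r$. By \eqref{W}, $R_n(h)=V_n(h)\le C(\log n+n/h)$. So if $c_0$ is small and $r$ is large, $(n,h_t)\in\calA_r$ for all $2\le n\le\ell_t$. The variables
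\[
 \Gamma_t=\sum_{\ell_t/2<i\le\ell_t}\epsilon_iz_i(h_t)
\]
depend on disjoint sets of errors and have variance at least $cr$. Each is a Gaussian quadratic form with trace $0$. Its symmetric matrix has bounded absolute row sums by \eqref{W}, and hence bounded eigenvalues. After diagonalization, the Berry--Esseen theorem shows that the distribution function of the standardized $\Gamma_t$ is within $Cr^{-1/2}$ of the normal one. Evaluating it at $\sqrt{(\log r)/2}$ gives $P(\Gamma_t>c\sqrt{r\log r})\ge r^{-1/3}$ for large $r$. By independence, $\max_t\Gamma_t>c\sqrt{r\log r}$ with probability tending to $1$. Since $2\Gamma_t$ is a difference of two values of $\CV-L$ on $\calA_r$, part (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $Z=\sup_{n,h}\sum_\nu|U^{(\nu)}_n(h)|/\phi(R_n(h))$. Splitting according to $2^{l-1}\le R_n(h)\le2^l$ and using Lemma~\ref{L2}, we get
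\[
 EZ\le C\sum_{l\ge1}\frac{\sqrt{l2^l}}{\phi(2^{l-1})}\le C\sum_{l\ge1}l^{-3/2}\le C .
\]
By \eqref{dec} and Lemma~\ref{L3}, for all $n$, $h$ and $\eta>0$,
\begin{equation}\label{key}
 |\CV_n-L_n|\le2Z\phi(R_n),\qquad|L_n-R_n|\le2Z\phi(R_n)+\eta R_n+CZ_\eta .
\end{equation}
The variable $Z_\eta$ does not depend on $\mu$, and it is finite almost surely by the strong law of large numbers. Divide \eqref{key} by $R_n(h)\ge\log n_0$. As $\phi(x)/x\to0$ and $\eta$ is arbitrary, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
If $\sup_h|\CV_n(h)/L_n(h)-1|\le\eta<1$, then $L_n(\wh h_n)\le L_n^*(1+\eta)/(1-\eta)$, and likewise for $R_n$. So (i) follows from Theorem~\ref{T2}.

For (ii), let $c_1,c_2,\dots$ depend only on $\delta,K,F$. With probability at least $1-\delta$, both $Z$ and $Z_{1/4}$ are at most $c_1$. On this event the second inequality in \eqref{key} gives $R_n\le2L_n+c_2$, and then the first gives $|\CV_n-L_n|\le c_3\phi(L_n)$ for all $n$ and $h$. Comparing $\wh h_n$ with a minimizer of $L_n$ over $\calH_n$, we find
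\[
 L_n(\wh h_n)\le L_n^*+2c_3\phi(L_n(\wh h_n)).
\]
Since $\phi(x)=o(x)$, this implies $L_n(\wh h_n)\le2L_n^*+c_4$. Inserting this bound on the right proves (ii).

For (iii), Theorem~\ref{T1}(ii) and the same dyadic splitting give $|\CV_n-R_n|\le Z'\phi(R_n)$, with $EZ'$ bounded uniformly in $\mu$. Now argue as for (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Constants may now depend on $p$ and $\|\epsilon_1\|_p$. We go through the proof of Lemma~\ref{L2}. Step~1 remains valid, since $\|\epsilon_j\sum_{t<j}\epsilon_t\|_2\le C\sqrt j$ by H\"older's inequality and \eqref{Bu}. In Step~2, $\chi_t$ has conditional mean $0$ given the errors up to the end of $J_{t-2}$. So the $\chi_t$ of a given parity are martingale differences, and \eqref{XG} holds. Step~3 is unchanged.

Steps~4 and~5 are replaced by the following argument. Let $q=p/2$. H\"older's inequality and \eqref{Bu} give $\|g_i\|_q\le CH^{-1/2}$ for $\nu=3$. For $\nu=4$, write $g_i$ as a martingale in the larger of its two indices and apply \eqref{Bu} twice, to get $\|g_i\|_q\le C/H$. Hence $\|G_t\|_q^2\le C|J_t|/H$ in both cases, and $\|X_k\|_q^2\le C\min(r,n^*2^{-k})$. Since $n^*\le e^r$, it follows that $\sum_kEX_k^q\le Cr^{1+q/2}$.

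Thus Lemma~\ref{L2} holds with the bound $Cr^{1/2+2/p}$. Moreover $Z_\eta<\infty$ almost surely by the ergodic theorem. The proofs of Theorems~\ref{T2} and \ref{T3}(i),(ii) now apply with $(1+x)^\vartheta$ in place of $\phi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
Replace $\calA_r$ by the random set $\{(n,h):n+L_n(h)\le r\}$. Define $n_k$ and $n'$ as before, with the value $1$ if the set is empty. Since $L_i(h)$ is $\calF_{i-1}$-measurable and nondecreasing in $i$, the events $\{n_k\ge i\}$ and $\{n'\ge i\}$ belong to $\calF_{i-1}$.

Apply \eqref{bb} and Lemma~\ref{L1} to the observed path $\{Y_i\}$ in place of $\mu$. Its bias is $e_i(h)-\epsilon_i$, so its oscillation $\beta^Y_i$ satisfies
\[
 \sum_{i=2}^n\beta^Y_i(2h)^2\le C\cdot CV_n(h)\le C\Big(r+\sum_{i\le r}\epsilon_i^2\Big),\qquad(n,h)\in\calA_r .
\]
The right-hand side has mean at most $Cr$. Use \eqref{split} with $f_i=\epsilon_ie_i$. Then $g_i=\gamma_i\epsilon_i$, where $\gamma_i$ is predictable and $|\gamma_i|\le C(1\wedge i2^{-k})(\beta_i^Y(2^{k+1})+|\epsilon_i|)$. By \eqref{Bu},
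\[
 EX_k^2\le CE\sum_{i\le n_k}\gamma_i^2\le Cr(1\wedge r2^{-k}).
\]
In the same way $E\max_{n\le n'}(\sum_{i=2}^nf_i(\infty))^2\le Cr$. Hence $E\sup_{\calA_r}|\CV_n-L_n|\le C\sqrt{r\log r}$. Dyadic splitting gives $|\CV_n-L_n|\le Z\phi(n+L_n)$ for all $n$ and $h$, with $EZ\le C$. We conclude as in the proof of Theorem~\ref{T3}(ii), with $n+L_n$ in place of $L_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T6}]
By the ergodic theorem, almost surely
\[
 M=\sup_n\frac1n\sum_{i\le n}\epsilon_i^2<\infty,\qquad\omega_T=\frac1T\max_{n\le T}\Big|\sum_{i\le n}\epsilon_i\Big|\to0 .
\]
Fix such a path and $\delta>0$, and recall that $\CV_n=\sum_{i=2}^n(e_i^2-2\epsilon_ie_i)$. The column sums $\sum_{j<i\le n}w_{ij}$ are nonincreasing in $j$ and add up to $n-1$. By Jensen's inequality and summation by parts, $\sum_{i\le n}z_i^2\le Mn$. So the terms with $i\le\delta T$ contribute $O(\delta)$ to $T^{-1}\CV_n$, uniformly in $\xi$.

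For $i>\delta T$ we have $N_i(T/\xi)\ge c_\delta T$ when $T$ is large. Summation by parts gives $z_i=O(\omega_T)$, and Riemann approximation gives $b_i=(m_\xi-m)(i/T)+o(1)$, both uniformly in $i$ and $\xi$. The functions $m_\xi-m$ are uniformly bounded and equicontinuous on $[\delta,1]$. Approximating them by step functions on a common partition shows that $T^{-1}\sum_{\delta T<i\le n}\epsilon_ie_i\to0$, uniformly in $n\le T$ and $\xi$. The sums of $e_i^2/T$ converge uniformly to the corresponding integrals. Letting $\delta\to0$ proves the first assertion. The second follows by compactness, since $\Lambda_s(\xi)$ is jointly continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Let $h/T^{2/3}\to a\in(0,\infty)$ and $n/T\to s\in[s_0,1]$. The functions $u\mapsto(T/h)b_{\lceil Tu\rceil}(h)$ are uniformly bounded, and they tend to $-\kappa_1m'(u)$ at every $u\in(0,1)$ where $m$ is differentiable. Also $V_n(h)=(\kappa_2+o(1))n/h$. By dominated convergence, $T^{-1/3}R_n(h)\to\Psi_s(a)$.

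Let $n\ge\trunc{Ts_0}$ and let $A$ be large. For $h\le T^{2/3}/A$, \eqref{Vlow} gives $R_n(h)\ge nAT^{-2/3}/2$. For $h\ge AT^{2/3}$, \eqref{bb} and Lemma~\ref{L1} give
\[
 CB_n(h)\ge B_{\trunc{Ts_0}}(AT^{2/3})\sim\kappa_1^2A^2T^{1/3}\int_0^{s_0}m'(u)^2du .
\]
So the risk in both ranges exceeds any given multiple of $T^{1/3}$ when $A$ is large enough. By Theorem~\ref{T2}, $R_n(\wh h_n)/R_n^*\to1$ in probability, uniformly in $\trunc{Ts_0}\le n\le T$. This proves the first assertion.

Take a partition $s_0<s_1<\dots<s_J=1$, and put $h_i=a(s_t)T^{2/3}$ for $\trunc{Ts_t}<i\le\trunc{Ts_{t+1}}$. Let $\omega$ be the largest oscillation of $\log a(\cdot)$ on an interval of the partition, and let $I=[T^{2/3}/A,AT^{2/3}]$ with $A$ large and fixed. With probability tending to $1$, the Cauchy--Schwarz inequality gives
\[
 \sum_{i=\trunc{Ts_0}+1}^T\big(e_i(\wh h_{i-1})-e_i(h_i)\big)^2\le(\omega+o_P(1))\int_I\sum_{i=2}^T\dot e_i(h)^2\frac{dh}h .
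\]
By \eqref{W} and \eqref{bb}, $E\dot e_i(h)^2=O(h^2/T^2+1/h)$, so the integral has mean $O(T^{1/3})$. By Theorem~\ref{T2},
\[
 T^{-1/3}\sum_{i=\trunc{Ts_0}+1}^Te_i(h_i)^2\stackrel{P}{\to}\sum_{t<J}\big[\Psi_{s_{t+1}}(a(s_t))-\Psi_{s_t}(a(s_t))\big].
\]
As the mesh tends to $0$, we have $\omega\to0$, and the right-hand side tends to
\[
 \int_{s_0}^1\big(\kappa_1^2a(u)^2m'(u)^2+\kappa_2/a(u)\big)du .
\]
This equals $\psi(1)-\psi(s_0)$, because $a(\cdot)$ is Lipschitz on $[s_0,1]$ and $\partial_a\Psi_u(a)$ vanishes at $a=a(u)$.
\end{proof}

\end{document}
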